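\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Exact PID and PI Gain Regions for Non-Affine MIMO Systems with Convex Numerical-Range Bounds on the Input Jacobian}
\author{Claude}
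\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao recently determined all scalar PID gains that uniformly exponentially regulate second-order non-affine systems with $m\ge2$ channels, norm-bounded state Jacobians, and an input Jacobian whose symmetric part is at least $bI$, $b>0$. The last assumption places the numerical range of the input Jacobian in the half-plane $\Re\theta\ge b$. We replace this half-plane by an arbitrary closed convex set $\Gamma$ that is symmetric about the real axis and has smallest real part $b$. For every such $\Gamma$, a gain triple regulates the whole nonlinear class if and only if it stabilizes the linear members, and this is decided by an explicit frequency test. The result covers bounded, symmetric, skew-bounded and sectorial input Jacobians. The region is strictly larger than the half-plane region unless $\Gamma$ contains the line $\Re\theta=b$. Among sets containing $[b,\infty)$, the half-plane is the only one for which common quadratic Lyapunov functions certify every admissible gain. For sets that do not contain that line we also obtain the exact PI region of first-order systems, and we settle the scalar PI case that was left open.
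\end{abstract}

\section{Introduction}

A PID controller is usually tuned with only rough knowledge of the plant. An exact gain region states what that knowledge permits: every gain inside it works for all plants consistent with the knowledge, and no gain outside it does. It is then natural to ask how the region changes when more is known.

For nonlinear plants with bounded Jacobians, explicit sufficient regions were obtained by Zhao and Guo \cite{ZG17,ZG22}. Exact regions are more recent. Xiang and Zhao \cite{XZ} treat a structured affine MIMO class. Zhao, Zhu and Guo \cite{ZZG} determine the region for global asymptotic regulation of scalar non-affine plants, and of affine MIMO plants with symmetric state Jacobians and a constant symmetric input matrix. The work closest to ours is that of Zhao \cite{Zhao}, on non-affine MIMO plants $\ddot x=f(x,\dot x,u)$ with norm-bounded state Jacobians and
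\begin{equation}\label{eq:half}
\Sym(\partial f/\partial u)\succeq bI_m .
\end{equation}
Its main theorem states that, for $m\ge2$, the common-quadratic region, the system-level region and the linear-subclass region are equal. That paper closes by asking which other uncertainty classes allow such an exact description.

Condition \eqref{eq:half} allows arbitrarily large rotational coupling between the inputs, and the necessity proof in \cite{Zhao} uses this freedom. Often more is known. The input Jacobian may be bounded, or symmetric, or of limited phase. The region of \cite{Zhao} is then only sufficient. Nor does its method extend in general: we show that for symmetric input Jacobians with no upper bound, common quadratic Lyapunov functions certify no additional gain.

We describe the input uncertainty by a closed convex set $\Gamma\subset\C$ containing the numerical range of $\partial f/\partial u$. The set is symmetric about the real axis, and $b=\min\Re\Gamma>0$. Condition \eqref{eq:half} corresponds to $H_b:=\{\theta:\Re\theta\ge b\}$. As in \cite{Zhao}, the plants are time-invariant, their state Jacobians are norm-bounded, and the gains are scalars. Our contributions are as follows.

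\emph{i) The exact PID region for every $\Gamma$.}
For $m\ge2$, the system-level region equals the linear-subclass region and is given by a frequency test (Theorem~\ref{thm:pid}). The case $\Gamma=H_b$ is the system-level characterization of \cite{Zhao}. The theorem applies to every set of uniformly positive input Jacobians defined by a linear matrix inequality of the form \eqref{eq:lmi}.

\emph{ii) Strict improvement and the limits of quadratic certificates.}
The region strictly contains that of \cite{Zhao} unless $\Gamma$ contains the line $\Re\theta=b$. If $\Gamma\supseteq[b,\infty)$, common quadratic certification is lossless only for $\Gamma=H_b$. Of the two coincidences in \cite{Zhao}, the linear one therefore holds for every $\Gamma$, while the quadratic one does not.

\emph{iii) The exact PI region.}
For first-order systems the analogous result holds when $\Gamma$ does not contain that line. We also show that the scalar system-level PI region, which \cite{Zhao} only brackets, is $\{k_i>0,\ bk_p>L\}$.

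The proof assigns to each trajectory an equivalent complex input gain in $\Gamma$. A moment argument, which is the central step, then shows that in a PID or PI loop no mixture of frequencies has a smaller stability margin than the worst single frequency. The equivalent-gain lemma is a tool for which we claim no novelty, although we prove it in full. It is a vector form of the inequality behind the off-axis circle criterion \cite{CN}; see \cite{ZF,SK} for the associated multipliers. It pairs a signal with an analytic signal, as in the nonlinear phase theory of \cite{Chen}, and its proof uses the harmonic extension familiar from the fractional Laplacian \cite{CS}. For third-order loops with one scalar nonlinearity, exactness of the linear test goes back to Barabanov \cite{Bar}.

Sections~\ref{sec:pid} and~\ref{sec:pi} state the PID and PI results, Section~\ref{sec:cq} examines quadratic certificates, and Section~\ref{sec:proofs} contains the main proofs.

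\paragraph{Notation.}
The Euclidean norm and its induced matrix norm are written $\norm\cdot$. We put $\Sym(A)=(A+A^\top)/2$ and $a_+=\max\{a,0\}$. The numerical range of $A\in\R^{m\times m}$ is $W(A)=\{h^*Ah:h\in\C^m,\ \norm h=1\}$. For signals on $\R$, $\norm\cdot_2$ is the $L^2$ norm, $H^k$ is the Sobolev space, and $\hat a(\omega)=(2\pi)^{-1/2}\int a(t)e^{-\ii\omega t}dt$.

\section{PID control of second-order non-affine MIMO systems}\label{sec:pid}

\subsection{Problem formulation and the system-level PID gain region}

Consider the plant and controller
\begin{equation}\label{eq:plant}
\dot x_1=x_2,\qquad \dot x_2=f(x_1,x_2,u),\qquad u=k_pe+k_i\eta+k_d\dot e,
\end{equation}
where $x_1,x_2,u\in\R^m$, $e=y^*-x_1$ for a constant reference $y^*$, and $\eta(t)=\int_0^te(s)\,ds$. Fix $L_1,L_2>0$. For $\T\subseteq\R^{m\times m}$, let $\mathcal F(\T)$ be the set of $f\in C^1(\R^{3m};\R^m)$ satisfying, at every point,
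\[
\norm{\partial f/\partial x_1}\le L_1,\qquad \norm{\partial f/\partial x_2}\le L_2,\qquad \partial f/\partial u\in\T .
\]
For $m\ge2$ and $\theta\in\C$, define
\[
T(\theta):=\operatorname{diag}\left(\begin{bmatrix}\Re\theta&-\Im\theta\\ \Im\theta&\Re\theta\end{bmatrix},\ (\Re\theta)I_{m-2}\right).
\]
This matrix is normal, has norm $|\theta|$, and has its eigenvalues in $\{\theta,\bar\theta,\Re\theta\}$.

\begin{definition}[Input-gain set]
An \emph{input-gain set} is a nonempty closed convex set $\Gamma\subset\C$, invariant under conjugation, with $b:=\inf\Re\Gamma>0$. Put
\[
\T_\Gamma:=\{\Theta\in\R^{m\times m}:W(\Theta)\subseteq\Gamma\}.
\]
For $m\ge2$, a set $\T$ is \emph{of type $\Gamma$} if $\{T(\theta):\theta\in\Gamma\}\subseteq\T\subseteq\T_\Gamma$.
\end{definition}

Since $\theta\in\Gamma$ implies $\Re\theta\in\Gamma$, we have $b\in\Gamma$. The set $\T_\Gamma$ is itself of type $\Gamma$. Its members satisfy $\Sym(\Theta)\succeq bI_m$. Hence, for $f\in\mathcal F(\T_\Gamma)$, the map $f(y^*,0,\cdot)$ is strongly monotone and has exactly one zero $u^*$.

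\begin{definition}[System-level region, following \cite{Zhao}]\label{def:sys}
Let $\T\subseteq\T_\Gamma$. A triple $(k_p,k_i,k_d)$ with $k_i\neq0$ belongs to $\Omega_{\rm pid}(\T)$ if there are $M,\lambda>0$ such that, for all $f\in\mathcal F(\T)$, all references and all initial plant states, the solution exists on $[0,\infty)$ and
\begin{equation}\label{eq:ues}
\norm{z(t)}\le Me^{-\lambda t}\norm{z(0)},\qquad z:=\col(\eta-u^*/k_i,\,e,\,\dot e).
\end{equation}
\end{definition}

The usual descriptions of input uncertainty all have a type. The sets $\Gamma$ in the next statement are closed versions of the LMI regions of \cite{CG}.

\begin{proposition}\label{prop:lmi}
Let $m\ge2$, let $A_0=A_0^\top$ and $A_1$ be real square matrices of equal size, and let
\begin{equation}\label{eq:lmi}
\T=\{\Theta:A_0\otimes I_m+A_1\otimes\Theta+A_1^\top\otimes\Theta^\top\succeq0\}.
\end{equation}
If $\T$ is nonempty and $\Sym(\Theta)$ is uniformly positive definite on $\T$, then $\T$ is of type $\Gamma=\{\theta:A_0+\theta A_1+\bar\theta A_1^\top\succeq0\}$.
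\end{proposition}

\begin{proof}
The set $\Gamma$ is closed, convex and invariant under conjugation. Compressing the inequality in \eqref{eq:lmi} by $I\otimes h$, with $h\in\C^m$ a unit vector, gives $h^*\Theta h\in\Gamma$. For $\theta\in\Gamma$, a unitary matrix diagonalizing $T(\theta)$ also diagonalizes $T(\theta)^\top$. It splits the matrix in \eqref{eq:lmi} into blocks $A_0+\sigma A_1+\bar\sigma A_1^\top$ with $\sigma\in\{\theta,\bar\theta,\Re\theta\}\subseteq\Gamma$. So $T(\theta)\in\T$. Finally, $\Sym T(\theta)=(\Re\theta)I_m$ gives $\inf\Re\Gamma>0$.
\end{proof}

Some examples, with $\bar b\ge b$ and $\nu\ge0$, are the following.
\begin{center}
\begin{tabular}{ll}
Condition on $\Theta$ & Type $\Gamma$\\ \hline
$\Sym(\Theta)\succeq bI_m$ & $H_b$\\
$\Sym(\Theta)\succeq bI_m$, $\norm\Theta\le\bar b$ & $H_b\cap\{|\theta|\le\bar b\}$\\
$\Sym(\Theta)\succeq bI_m$, $\norm{\Theta-\Theta^\top}\le2\nu$ & $H_b\cap\{|\Im\theta|\le\nu\}$\\
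$\Theta=\Theta^\top\succeq bI_m$ & $[b,\infty)$\\
$\norm{\Theta-\bar bI_m}\le\bar b-b$ & $\{|\theta-\bar b|\le\bar b-b\}$
\end{tabular}
\end{center}
Phase bounds are covered by $\T_\Gamma$ with $\Gamma=H_b\cap\{|\arg\theta|\le\phi\}$.

\subsection{Linear-subclass outer region}

The linear plant $f=D_1x_1+D_2x_2+\Theta u$ gives $\dot z=\mathcal A z$, where
\[
\mathcal A=\mathcal A(D_1,D_2,\Theta)=\begin{bmatrix}0&I_m&0\\0&0&I_m\\-k_i\Theta&D_1-k_p\Theta&D_2-k_d\Theta\end{bmatrix}.
\]
Let $\Omega^{\rm lin}_{\rm pid}(\T)$ be the set of gains for which $\mathcal A$ is Hurwitz whenever $\norm{D_j}\le L_j$ and $\Theta\in\T$. For positive gains, put $\chi(\omega)=(k_i-k_d\omega^2)^2+k_p^2\omega^2$ and
\begin{equation}\label{eq:XYR}
X(\omega)=\frac{k_p\omega^4}{\chi(\omega)},\qquad
Y(\omega)=\frac{k_d\omega^5-k_i\omega^3}{\chi(\omega)},\qquad
R(\omega)=\frac{L_1\omega+L_2\omega^2}{\sqrt{\chi(\omega)}}.
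\end{equation}
Define
\begin{equation}\label{eq:delta}
c(\omega):=X(\omega)-\ii Y(\omega),\qquad \delta(\omega):=\dist(c(\omega),\Gamma)-R(\omega),
\end{equation}
and
\begin{equation}\label{eq:region}
\Omega(\Gamma):=\{(k_p,k_i,k_d)\in\R^3_{>0}:\ bk_pk_d>k_i,\ \ \delta(\omega)>0\ \text{for all }\omega>0\}.
\end{equation}
The last condition says that the closed discs with center $c(\omega)$ and radius $R(\omega)$ all miss $\Gamma$.

\begin{proposition}[Exact linear-subclass region]\label{prop:lin}
If $m\ge2$ and $\T$ is of type $\Gamma$, then $\Omega_{\rm pid}(\T)\subseteq\Omega^{\rm lin}_{\rm pid}(\T)=\Omega(\Gamma)$.
\end{proposition}

The proof is in Section~\ref{sec:prooflin}.

\subsection{The exact PID gain region}

Our main result is that this outer bound is always attained.

\begin{theorem}[Exact PID gain region]\label{thm:pid}
Let $L_1,L_2>0$ and let $\Gamma$ be any input-gain set. For every $m\ge2$ and every $\T$ of type $\Gamma$,
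\[
\Omega_{\rm pid}(\T)=\Omega^{\rm lin}_{\rm pid}(\T)=\Omega(\Gamma).
\]
Moreover, $\Omega(\Gamma)\subseteq\Omega_{\rm pid}(\T_\Gamma)$ for every $m\ge1$, with constants $M,\lambda$ that depend only on the gains, $L_1$, $L_2$ and $\Gamma$.
\end{theorem}

The proof is in Section~\ref{sec:proofmain}.

\begin{remark}\label{rem:half}
For $\Gamma=H_b$, the condition $\delta>0$ reads $X+R<b$, which is the frequency inequality of \cite[Proposition~2]{Zhao}. Evaluating it at $\omega_0=\sqrt{k_i/k_d}$ and as $\omega\to\infty$ gives
\begin{equation}\label{eq:oldbounds}
bk_p>\omega_0^2+L_2\omega_0+L_1,\qquad k_p\le k_d(bk_d-L_2).
\end{equation}
In particular, $bk_pk_d>k_i$ is then automatic, and $\Omega(H_b)$ is the region of \cite{Zhao}.
\end{remark}

\subsection{Strict improvement and sequential PID tuning}

Since $\Gamma\subseteq H_b$, we always have $\Omega(H_b)\subseteq\Omega(\Gamma)$. The next two statements are proved in Section~\ref{sec:proofexplicit}.

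\begin{proposition}\label{prop:strict}
The inclusion $\Omega(H_b)\subseteq\Omega(\Gamma)$ is strict if and only if $\Gamma$ does not contain the line $\Re\theta=b$.
\end{proposition}

\begin{corollary}\label{cor:strip}
Let $0\le\nu<\infty$. Suppose that the input-gain set $\Gamma$ contains $b\pm\ii\nu$ and lies in the strip $|\Im\theta|\le\nu$. Then $\Omega(\Gamma)$ consists of the positive gains with $bk_pk_d>k_i$ and
\begin{equation}\label{eq:strip}
(b-X(\omega))^2+\bigl((|Y(\omega)|-\nu)_+\bigr)^2>R(\omega)^2\qquad\text{for all }\omega>0 .
\end{equation}
\end{corollary}

For $m\ge2$, this gives the exact region when \eqref{eq:half} is supplemented by a skew bound, or by a norm bound $\norm{\partial f/\partial u}\le\bar b$. In the latter case $\nu=(\bar b^2-b^2)^{1/2}$. For symmetric input Jacobians $\nu=0$, and \eqref{eq:strip} becomes
\begin{equation}\label{eq:sym}
b^2(k_d\omega^2-k_i)^2+\omega^2(bk_p-\omega^2)^2>(L_1\omega+L_2\omega^2)^2 .
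\end{equation}
This is also the test for $\Gamma=\{b\}$. Thus an unknown, unbounded and state-dependent symmetric input Jacobian admits exactly the same gains as the known input term $bu$.

\begin{corollary}[Sequential tuning for symmetric input Jacobians]\label{cor:tune}
The following choices produce a gain in $\Omega([b,\infty))$:
\begin{enumerate}
\item[i)] take any $k_i>0$ and any $k_d>L_2/b$;
\item[ii)] let $\omega_c$ be the positive root of $(bk_d-L_2)\omega^2-L_1\omega-bk_i=0$;
\item[iii)] take any $k_p>(\omega_c^2+L_2\omega_c+L_1)/b$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\omega>\omega_c$, the first term in \eqref{eq:sym} exceeds the right side. For $0<\omega\le\omega_c$, the second term does. Also $bk_p>\omega_c^2>k_i/k_d$.
\end{proof}

The conditions in step i) are necessary, as the plant $f=L_2x_2+bu$ shows. As an example, let $L_1=L_2=5$, $b=1$, $k_i=0.5$ and $k_d=6$. For symmetric input Jacobians, every $k_p\ge57$ is admissible. The region of \cite{Zhao} admits no $k_p$ here, because \eqref{eq:oldbounds} would require $6.5<k_p\le6$.

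\section{PI control of first-order non-affine MIMO systems}\label{sec:pi}

Now let $\dot x=f(x,u)$ and $u=k_pe+k_i\eta$, with $e=y^*-x$. Assume $f\in C^1$, $\norm{\partial f/\partial x}\le L$ with $L\ge0$, and $\partial f/\partial u\in\T$. Define $\Omega_{\rm pi}(\T)$ and $\Omega^{\rm lin}_{\rm pi}(\T)$ as before, with $f(y^*,u^*)=0$ and $z=\col(\eta-u^*/k_i,e)$. Define $c$ and $\delta$ by \eqref{eq:delta}, now with
\begin{equation}\label{eq:XYRpi}
\chi=k_i^2+k_p^2\omega^2,\qquad X=k_i\omega^2/\chi,\qquad Y=k_p\omega^3/\chi,\qquad R=L\omega/\sqrt\chi .
\end{equation}

\begin{theorem}[Exact PI gain region]\label{thm:pi}
Let $\Gamma$ be an input-gain set that does not contain the line $\Re\theta=b$. For every $m\ge2$ and every $\T$ of type $\Gamma$,
\[
\Omega_{\rm pi}(\T)=\Omega^{\rm lin}_{\rm pi}(\T)=\{(k_p,k_i)\in\R^2_{>0}:\delta(\omega)>0\text{ for all }\omega>0\}.
\]
The set on the right is contained in $\Omega_{\rm pi}(\T_\Gamma)$ for every $m\ge1$.
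\end{theorem}

If $\Gamma$ does contain the line and $m\ge2$, the plant class contains the boundary family of \cite[Theorem~3]{Zhao}. By that theorem, the region then consists of the positive gains with $k_i+Lk_p<bk_p^2$.

\begin{corollary}\label{cor:pi}
For every $m\ge1$ and $\T=\{\Theta=\Theta^\top\succeq bI_m\}$,
\[
\Omega_{\rm pi}(\T)=\{(k_p,k_i):k_i>0,\ bk_p>L\}.
\]
\end{corollary}

\begin{proof}
Here $\T=\T_{[b,\infty)}$. Let $k_i>0$ and $bk_p>L$. For real $\theta\ge b$,
\[
\sqrt{\chi(\omega)}\,|\theta-c(\omega)|=|\theta k_i-\omega^2+\ii\theta k_p\omega|\ge bk_p\omega>L\omega .
\]
So $\delta>0$ and Theorem~\ref{thm:pi} applies. Conversely, the plants $f=Lx+b(u-u^*)$ with $y^*=0$ and arbitrary $u^*$ force $s^2+(bk_p-L)s+bk_i$ to be Hurwitz.
\end{proof}

For $m=1$ this is the full scalar class $|f_x|\le L$, $f_u\ge b$. The same set was known to be the region for asymptotic regulation \cite{ZG22}. Whether regulation is uniformly exponential throughout it was left open in \cite[Section~3]{Zhao}.

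\section{Limits of common-quadratic losslessness}\label{sec:cq}

Let $\Omega^{\rm cq}_{\rm pid}(\T)$ be the set of gains for which some $P\succ0$ and $\alpha>0$ satisfy $P\mathcal A+\mathcal A^\top P\preceq-\alpha I_{3m}$ for all $\norm{D_j}\le L_j$ and $\Theta\in\T$. By \cite[Theorem~2 and Proposition~2]{Zhao},
\begin{equation}\label{eq:zhao}
\Omega^{\rm cq}_{\rm pid}(\T_{H_b})=\Omega(H_b)\qquad(m\ge2).
\end{equation}
We use \eqref{eq:zhao} only in this section.

\begin{proposition}\label{prop:cq}
Let $m\ge2$, and let $\Gamma$ be an input-gain set containing $[b,\infty)$. Then $\Omega^{\rm cq}_{\rm pid}(\T_\Gamma)=\Omega(H_b)$. Consequently, $\Omega^{\rm cq}_{\rm pid}(\T_\Gamma)=\Omega_{\rm pid}(\T_\Gamma)$ if and only if $\Gamma=H_b$.
\end{proposition}

\begin{proof}
We adapt the normalization argument of \cite[Lemma~2]{Zhao}. The matrix $\Theta$ enters $\mathcal A$ as $-E\Theta K$, where $E=\col(0,0,I_m)$ and $K=[k_iI_m\ \ k_pI_m\ \ k_dI_m]$. Let $P$ be a certificate for $\T_\Gamma$. Then $\mathcal A(0,0,bI_m)$ is Hurwitz, so $k_i>0$ and $K^\top$ is injective.

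The set $\T_\Gamma$ contains every symmetric $\Theta\succeq bI_m$. Take $\Theta=bI_m+\tau hh^\top$ with $h\in\R^m$ and let $\tau\to\infty$. This gives $(z^\top PEh)(z^\top K^\top h)\ge0$ for all $z$, so $PEh$ is a multiple of $K^\top h$. Thus $PE=K^\top S$, where every nonzero vector is an eigenvector of $S$. Hence $PE=\sigma K^\top$ for a scalar $\sigma$.

It follows that $P\mathcal A+\mathcal A^\top P$ depends on $\Theta$ only through $\Sym(\Theta)$. So $P$ is a certificate for $\T_{H_b}$. The converse is clear, and \eqref{eq:zhao} gives the first claim.

A closed convex subset of $H_b$ containing both $[b,\infty)$ and the line $\Re\theta=b$ equals $H_b$. The second claim therefore follows from Theorem~\ref{thm:pid} and Proposition~\ref{prop:strict}.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

We treat both controllers together. For PID control, let $n=2$ and $\kappa(s)=k_i+k_ps+k_ds^2$. For PI control, let $n=1$, $\kappa(s)=k_i+k_ps$ and $L_1=L$. In both cases, for positive gains,
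\[
\chi(\omega)=|\kappa(\ii\omega)|^2,\qquad c(\omega)=-\frac{(\ii\omega)^{n+1}}{\kappa(\ii\omega)},\qquad R(\omega)=\frac{\sum_{j=1}^nL_j\omega^j}{|\kappa(\ii\omega)|}.
\]
Write $k_*$ for the leading coefficient of $\kappa$. We say that the gains \emph{pass the test} if they are positive, $\delta(\omega)>0$ for all $\omega>0$, and, when $n=2$, $bk_pk_d>k_i$. The letter $C$ denotes positive constants that depend only on the gains, the $L_j$ and $\Gamma$. Positivity of the gains gives
\begin{equation}\label{eq:chi}
C^{-1}(1+\omega^{2n})\le\chi(\omega)\le C(1+\omega^{2n}).
\end{equation}

\subsection{Linear-subclass characterization}\label{sec:prooflin}

\begin{proof}[Proof of Proposition~\ref{prop:lin} and of its PI analogue]
The argument follows \cite[Proposition~2]{Zhao}. Consider the polynomials
\begin{equation}\label{eq:poly}
p(s)=s^{n+1}+\theta\kappa(s)-\sum_{j=1}^nd_js^j,\qquad\theta\in\Gamma,\quad d_j\in\C,\quad|d_j|\le L_j .
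\end{equation}
We claim that they are all Hurwitz if and only if the gains pass the test.

The nominal member $s^{n+1}+b\kappa(s)$ is Hurwitz exactly when the gains are positive and, for $n=2$, $bk_pk_d>k_i$. Assume this. The family is connected and monic of fixed degree, so all members are Hurwitz exactly when none has a root on the imaginary axis. We have $p(0)=\theta k_i\ne0$, and conjugation reduces negative frequencies to positive ones. For $\omega>0$,
\[
p(\ii\omega)=\kappa(\ii\omega)(\theta-c(\omega))-\sum_jd_j(\ii\omega)^j ,
\]
and the sum ranges over the closed disc with center $0$ and radius $|\kappa(\ii\omega)|R(\omega)$. So some member vanishes at $\ii\omega$ exactly when $\delta(\omega)\le0$. This proves the claim.

Let $m\ge1$, $\Theta\in\T_\Gamma$ and $\norm{D_j}\le L_j$. For each closed-loop eigenvalue $s$ there is a unit vector $h$ with
\[
\Bigl(s^{n+1}I_m+\kappa(s)\Theta-\sum_js^jD_j\Bigr)h=0 .
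\]
Multiplying by $h^*$ shows that $s$ is a root of a member of \eqref{eq:poly}. Hence gains that pass the test stabilize every such linear plant.

Conversely, let $m\ge2$ and let $\T$ be of type $\Gamma$. The vector $h=(1,-\ii,0,\dots,0)^\top$ satisfies $T(\theta)h=\theta h$ for all $\theta\in\C$. So every root of \eqref{eq:poly} is a closed-loop eigenvalue for $\Theta=T(\theta)\in\T$ and $D_j=T(d_j)$. This identifies the linear-subclass region.

Finally, take $y^*=0$ and replace $\Theta u$ by $\Theta(u-u^*)$ with arbitrary $u^*$. The plant stays in the class, the closed-loop matrix is unchanged, and $z(0)$ becomes arbitrary. Hence \eqref{eq:ues} forces that matrix to be Hurwitz.
\end{proof}

\subsection{Reduction to a single frequency}

Let $\mathcal M$ be the set of nonnegative Borel measures $\mu$ on $[0,\infty)$ whose moments $\mu_j=\int\omega^jd\mu$ are finite for $0\le j\le2n+1$, with $\mu_2>0$. For $\mu\in\mathcal M$, define
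\begin{gather*}
Q_\mu=\int\chi\,d\mu,\qquad c_\mu=X_\mu-\ii Y_\mu=\frac1{Q_\mu}\int c\,\chi\,d\mu,\\
R_\mu=\sum_{j=1}^nL_j\sqrt{\mu_{2j}/Q_\mu},\qquad \delta_\mu=\dist(c_\mu,\Gamma)-R_\mu .
\end{gather*}
For a point mass at $\omega$, the last three quantities are $c(\omega)$, $R(\omega)$ and $\delta(\omega)$. The next lemma shows that point masses are the worst case.

\begin{lemma}\label{lem:single}
Let the gains be positive, with $bk_pk_d>k_i$ if $n=2$. For every $\mu\in\mathcal M$ there is $\omega>0$ such that
\begin{equation}\label{eq:dom}
X(\omega)=X_\mu,\qquad Y(\omega)\le Y_\mu,\qquad R(\omega)\ge R_\mu .
\end{equation}
Moreover, $\delta_\mu\ge\delta(\omega')$ for some $\omega'>0$.
\end{lemma}

\begin{proof}
For $n=1$, take $\omega=(\mu_2/\mu_0)^{1/2}$. Then $Q_\mu=\mu_0\chi(\omega)$, so $X(\omega)=X_\mu$ and $R(\omega)=R_\mu$. Jensen's inequality gives $\mu_3\ge\mu_0\omega^3$, so $Y(\omega)\le Y_\mu$.

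For $n=2$, put $\omega_1=(\mu_4/\mu_2)^{1/2}$ and $\sigma=(\mu_4/Q_\mu)^{1/2}$. The Cauchy--Schwarz inequalities $\mu_2^2\le\mu_0\mu_4$, $\mu_3^2\le\mu_2\mu_4$ and $\mu_4^2\le\mu_3\mu_5$ give
\[
\mu_0\ge\mu_4/\omega_1^4,\qquad\mu_3\le\mu_4/\omega_1,\qquad\mu_5\ge\mu_4\omega_1 .
\]
By the first of these,
\[
\frac1{\sigma^2}=\frac{k_i^2\mu_0+(k_p^2-2k_ik_d)\mu_2+k_d^2\mu_4}{\mu_4}\ge\frac{\chi(\omega_1)}{\omega_1^4}.
\]
Since $\chi(\omega)/\omega^4\to\infty$ as $\omega\downarrow0$, some $\omega\in(0,\omega_1]$ satisfies $\omega^4/\chi(\omega)=\sigma^2$. For this $\omega$,
\begin{align*}
X(\omega)&=k_p\sigma^2=X_\mu,\\
Y(\omega)&=\sigma^2\Bigl(k_d\omega-\frac{k_i}\omega\Bigr)\le\sigma^2\Bigl(k_d\omega_1-\frac{k_i}{\omega_1}\Bigr)\le\frac{k_d\mu_5-k_i\mu_3}{Q_\mu}=Y_\mu,\\
R(\omega)&=\sigma\Bigl(\frac{L_1}\omega+L_2\Bigr)\ge\sigma\Bigl(\frac{L_1}{\omega_1}+L_2\Bigr)=R_\mu .
\end{align*}
This proves \eqref{eq:dom}.

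The function $\beta\mapsto\dist(X_\mu+\ii\beta,\Gamma)$ is convex and even, hence nondecreasing on $[0,\infty)$. If $Y(\omega)\ge0$, then \eqref{eq:dom} therefore gives $\delta_\mu\ge\delta(\omega)$.

Otherwise $n=2$ and $\omega<\omega_0=\sqrt{k_i/k_d}$. On $(0,\omega_0]$, the function $\chi(\omega)/\omega^2=(k_i/\omega-k_d\omega)^2+k_p^2$ decreases, so $X$ and $R$ increase. Since $\Gamma\subseteq H_b$,
\[
\delta_\mu\ge b-X_\mu-R_\mu\ge b-X(\omega_0)-R(\omega_0)=\delta(\omega_0).
\]
The last equality holds because $c(\omega_0)=k_i/(k_pk_d)$ is real and smaller than $b$, and $b\in\Gamma$.
\end{proof}

We also need a lower bound on distances. Suppose that $\Gamma$ does not contain the line $\Re\theta=b$. Choose $\beta_0>0$ with $b+\ii\beta_0\notin\Gamma$, and put $\gamma=\dist(b+\ii\beta_0,\Gamma)/\beta_0>0$. The function $\beta\mapsto\dist(b+\ii\beta,\Gamma)$ is convex, even and zero at $0$, so it is at least $\gamma|\beta|$ for $|\beta|\ge\beta_0$. Hence
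\begin{equation}\label{eq:grow}
\dist(a+\ii\beta,\Gamma)\ge\gamma(|\beta|-\beta_0)-|a-b|\qquad(a,\beta\in\R).
\end{equation}

\begin{lemma}\label{lem:margin}
Suppose that the gains pass the test.
\begin{enumerate}
\item[a)] If $\Gamma$ does not contain the line $\Re\theta=b$, there is $\varepsilon>0$ such that $Q_\mu\delta_\mu\ge\varepsilon(Q_\mu+\mu_{2n+1})$ for all $\mu\in\mathcal M$.
\item[b)] If $\Gamma$ contains that line and $n=2$, there is $\varepsilon>0$ such that $X_\mu+R_\mu\le b-\varepsilon$ for all $\mu\in\mathcal M$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) By \eqref{eq:chi}, $\mu_j\le CQ_\mu$ for $j\le2n$. So $0\le X_\mu,R_\mu\le C$ and $Y_\mu\ge k_*\mu_{2n+1}/Q_\mu-C$. Then \eqref{eq:grow} gives
\begin{equation}\label{eq:high}
\delta_\mu\ge\gamma k_*\mu_{2n+1}/Q_\mu-C .
\end{equation}
Applied to point masses, this shows that $\delta(\omega)\to\infty$ as $\omega\to\infty$. Also $\delta$ is continuous and positive, and tends to $b$ as $\omega\downarrow0$. Thus $\delta_0:=\inf_{\omega>0}\delta(\omega)>0$, and Lemma~\ref{lem:single} gives $\delta_\mu\ge\delta_0$. A convex combination of this bound and \eqref{eq:high}, with a small fixed weight on \eqref{eq:high}, proves a).

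b) The sum $X+R$ tends to $0$ as $\omega\downarrow0$. It never equals $b$, since $X(\omega)+R(\omega)=b$ would give $\delta(\omega)=0$. So $X+R<b$ everywhere. As $\omega\to\infty$,
\[
X(\omega)+R(\omega)=\frac{k_p}{k_d^2}+\frac{L_2}{k_d}+\frac{L_1}{k_d\omega}+O(\omega^{-2}).
\]
Since $L_1>0$, the limit is approached from above. The supremum of $X+R$ is therefore attained and is less than $b$. Now apply \eqref{eq:dom}.
\end{proof}

\subsection{An a priori estimate for the nonlinear loop}

Let $m\ge1$, and fix a reference and a plant whose input Jacobian lies in $\T_\Gamma$. Put
\[
g(\zeta_1,\zeta_2,v)=f(y^*-\zeta_1,-\zeta_2,u^*+v)\quad(n=2),\qquad g(\zeta_1,v)=f(y^*-\zeta_1,u^*+v)\quad(n=1).
\]
Then $g(0)=0$, $\norm{\partial g/\partial\zeta_j}\le L_j$ and $W(\partial g/\partial v)\subseteq\Gamma$. With $\xi=\eta-u^*/k_i$, we have $z=\col(\xi,\dots,\xi^{(n)})$, and the closed loop is
\begin{equation}\label{eq:loop}
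\xi^{(n+1)}=-g(\dot\xi,\dots,\xi^{(n)},q),\qquad q:=\kappa(\partial_t)\xi .
\end{equation}
The map $G(v):=g(0,v)$ satisfies
\begin{equation}\label{eq:G}
\norm{g(\zeta,v)-G(v)}\le\sum_jL_j\norm{\zeta_j},\qquad v^\top G(v)\ge b\norm v^2 .
\end{equation}

For real signals $a\in L^2$ and $v\in H^1$, define
\[
B(a,v):=2\int_0^\infty\omega\,\hat v(\omega)^*\hat a(\omega)\,d\omega,\qquad[v]:=B(v,v)^{1/2}.
\]
Then $[\cdot]$ satisfies the triangle inequality, $[v]\le\norm v_{H^1}$, and $|B(a,v)|\le\norm a_2\norm{\dot v}_2$.

\begin{lemma}[Equivalent gain]\label{lem:equiv}
Let $\zeta_1,\dots,\zeta_n,v\in H^1(\R;\R^m)$ and $\varphi=g(\zeta,v)$. Then $\varphi\in L^2$, and some $\theta\in\Gamma$ satisfies
\[
\bigl|B(\varphi,v)-\theta[v]^2\bigr|\le[v]\sum_{j=1}^nL_j[\zeta_j].
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be the Fourier multiplier $|\omega|$. For $a\in H^1$, let $A(\cdot,\rho)=e^{-\rho\Lambda}a$, $\rho\ge0$, be its Poisson integral, and put $A^+=\Lambda A-\ii\,\partial_tA$. The Fourier transform of $A^+(\cdot,\rho)$ is $2\omega e^{-\rho\omega}\hat a(\omega)$ for $\omega>0$, and zero for $\omega<0$. Hence
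\begin{equation}\label{eq:energy}
\int_0^\infty\!\!\int_\R\norm{A^+}^2\,dt\,d\rho=[a]^2 .
\end{equation}

Let $Z=(Z_1,\dots,Z_n,Z_0)$ be the Poisson integral of $(\zeta_1,\dots,\zeta_n,v)$, and put $V=Z_0^+$. Functions in $H^1$ are bounded and the Poisson kernel is a probability density, so $Z$ takes values in a fixed closed ball. On that ball $Dg$ is bounded and uniformly continuous. Since $g(0)=0$, we have $g(Z(\cdot,\rho))\in H^1$ for $\rho\ge0$; in particular $\varphi\in L^2$. Moreover, $\rho\mapsto g(Z(\cdot,\rho))$ is bounded and continuous into $L^2$, and is $C^1$ for $\rho>0$ with derivative $-Dg(Z)\Lambda Z$.

Define
\[
J(\rho)=\int_\R V^*g(Z)\,dt .
\]
Then $J$ is continuous on $[0,\infty)$, and $J(0)=B(\varphi,v)$ by Plancherel's theorem. Also $J(\rho)\to0$ as $\rho\to\infty$, because $\norm{V(\cdot,\rho)}_2\to0$. Since $V$ has only positive frequencies, $\partial_\rho V=-\Lambda V=\ii\,\partial_tV$. Integrating by parts in $t$, we get
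\[
J'(\rho)=\int_\R V^*Dg(Z)(\ii\,\partial_tZ-\Lambda Z)\,dt=-\int_\R V^*Dg(Z)Z^+dt .
\]
Therefore
\[
B(\varphi,v)=\iint V^*\frac{\partial g}{\partial v}(Z)\,V\,dt\,d\rho+\sum_{j=1}^n\iint V^*\frac{\partial g}{\partial\zeta_j}(Z)\,Z_j^+\,dt\,d\rho ,
\]
where all integrals converge absolutely by \eqref{eq:energy}.

We may assume $v\ne0$. The first integrand is $\norm V^2$ times a point of $\Gamma$. As $\Gamma$ is closed and convex, \eqref{eq:energy} shows that the first integral is $\theta[v]^2$ with $\theta\in\Gamma$. By Cauchy--Schwarz and \eqref{eq:energy}, the $j$th remaining integral has modulus at most $L_j[v][\zeta_j]$.
\end{proof}

\begin{lemma}\label{lem:apriori}
Suppose that the gains pass the test and that $\Gamma$ does not contain the line $\Re\theta=b$. For $\xi\in H^{n+1}(\R;\R^m)$ and $v\in H^1(\R;\R^m)$, put
\[
d=\xi^{(n+1)}+g(\dot\xi,\dots,\xi^{(n)},v),\qquad r=v-\kappa(\partial_t)\xi,\qquad \mathcal E=\norm d_2+\norm r_{H^1}.
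\]
Then $\norm\xi_{H^{n+1}}\le C\mathcal E$.
\end{lemma}

\begin{proof}
Define the real signal $w$ by $\hat w=\hat v/\kappa(\ii\omega)$. By \eqref{eq:chi},
\begin{equation}\label{eq:wxi}
\norm{w-\xi}_{H^{n+1}}\le C\mathcal E .
\end{equation}
Let $\varphi=g(\dot\xi,\dots,\xi^{(n)},v)$. Then $\varphi=-w^{(n+1)}+\tilde d$ with $\norm{\tilde d}_2\le C\mathcal E$. We first show that
\begin{equation}\label{eq:derivs}
\norm{w^{(j)}}_2\le C\mathcal E\qquad(1\le j\le n+1).
\end{equation}

This is trivial if $w=0$. Otherwise $d\mu=2\omega\norm{\hat w(\omega)}^2d\omega$ defines a measure $\mu\in\mathcal M$, and
\[
Q_\mu=[v]^2,\qquad B(-w^{(n+1)},v)=Q_\mu c_\mu .
\]
Its moments satisfy $\mu_{2j}=[w^{(j)}]^2$ for $j\le n$, and $\mu_{2j-1}=\norm{w^{(j)}}_2^2$ for $1\le j\le n+1$. Put $N^2=Q_\mu+\mu_{2n+1}$. By \eqref{eq:chi}, $\mu_j\le CN^2$ for $j\le2n+1$, and so $\norm{\dot v}_2^2=\int\omega\chi\,d\mu\le CN^2$. By \eqref{eq:wxi}, $[\xi^{(j)}]\le\sqrt{\mu_{2j}}+C\mathcal E$ for $j\le n$.

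Lemma~\ref{lem:equiv}, with $\zeta_j=\xi^{(j)}$, gives $\theta\in\Gamma$ such that
\[
Q_\mu|c_\mu-\theta|\le\norm{\tilde d}_2\norm{\dot v}_2+\sqrt{Q_\mu}\sum_jL_j\bigl(\sqrt{\mu_{2j}}+C\mathcal E\bigr)\le Q_\mu R_\mu+C\mathcal EN .
\]
Lemma~\ref{lem:margin}a) now yields $\varepsilon N^2\le Q_\mu\delta_\mu\le C\mathcal EN$. So $N\le C\mathcal E$, which proves \eqref{eq:derivs}.

By \eqref{eq:wxi}, the same bounds hold for $\xi^{(j)}$, $1\le j\le n+1$. Hence $\norm\varphi_2\le C\mathcal E$. From \eqref{eq:G} we have, pointwise,
\[
b\norm v\le\norm{G(v)}\le\norm\varphi+\sum_jL_j\norm{\xi^{(j)}} ,
\]
so $\norm v_2\le C\mathcal E$. Finally $\norm w_2\le C\norm v_2$, and \eqref{eq:wxi} gives $\norm\xi_2\le C\mathcal E$.
\end{proof}

\subsection{Exact PID and PI characterization}\label{sec:proofmain}

\begin{proof}[Proof of Theorems~\ref{thm:pid} and~\ref{thm:pi}]
By Section~\ref{sec:prooflin}, only sufficiency remains. Let the gains pass the test. We prove \eqref{eq:ues} for \eqref{eq:loop}, for every $m\ge1$ and every $z(0)$, with constants depending only on the gains, the $L_j$ and $\Gamma$.

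\emph{Step 1: a short-time bound.}
The vector $\tilde z=\col(\xi,\dots,\xi^{(n-1)},q)$ is an invertible linear function of $z$. Its derivative is a linear function of $z$, plus the term $-k_*g$ in the last block. By \eqref{eq:G}, $q^\top g\ge-\norm q\sum_jL_j\norm{\xi^{(j)}}$. Hence $\frac d{dt}\norm{\tilde z}^2\le C\norm{\tilde z}^2$. All solutions therefore exist on $[0,\infty)$, and
\begin{equation}\label{eq:short}
\norm{z(t)}\le C_0\norm{z(s)}\qquad(0\le s\le t\le s+1).
\end{equation}

By Section~\ref{sec:prooflin}, the linearization at $z=0$ is Hurwitz. So the basin of attraction $\mathcal B$ of the origin is open and nonempty, and along every solution in $\mathcal B$ both $z$ and $\dot z$ decay exponentially. In Steps~2 and~3 we show that every such solution satisfies
\begin{equation}\label{eq:L2}
\int_0^\infty\norm{z(t)}^2dt\le C_1\norm{z(0)}^2 .
\end{equation}

Fix a smooth function $\psi$ that equals $1$ near $0$ and vanishes on $(-\infty,-1]$. Extend the solution to $t<0$ by
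\[
\xi(t)=\psi(t)\sum_{j=0}^n\xi^{(j)}(0)\,t^j/j! .
\]
Then $\xi\in H^{n+1}(\R)$, and its derivatives of order at most $n+1$ are bounded by $C\norm{z(0)}$ on $[-1,0)$. We keep $q=\kappa(\partial_t)\xi$ on all of $\R$, and we may assume $z(0)\ne0$.

\emph{Step 2: proof of \eqref{eq:L2} when $\Gamma$ does not contain the line $\Re\theta=b$.}
Since $\Gamma$ may be unbounded, there is no uniform bound on $G(q(t))$ for $t<0$. We therefore join $q(0)$ to zero along Minty's parametrization of the graph of $G$ \cite{Minty}.

Let $0<\ell\le1$. The Jacobian of $I+\ell G$ has symmetric part at least $I_m$. So this map is a $C^1$ diffeomorphism of $\R^m$, and its inverse is $1$-Lipschitz and fixes $0$. Put $a=q(0)+\ell G(q(0))$ and
\[
v(t)=\begin{cases}0,&t\le-\ell,\\ (I+\ell G)^{-1}\bigl((1+t/\ell)a\bigr),&-\ell\le t\le0,\\ q(t),&t\ge0.\end{cases}
\]
Then $v\in H^1(\R)$, and on $(-\ell,0)$ we have
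\[
\norm v\le\norm a,\qquad\norm{\dot v}\le\norm a/\ell,\qquad\norm{G(v)}\le2\norm a/\ell .
\]
By \eqref{eq:loop} and \eqref{eq:G}, $\norm a\le C(\norm{z(0)}+\ell\norm{\dot z(0)})$, where $\dot z(0)$ is the right derivative. The residuals $d$ and $r$ of Lemma~\ref{lem:apriori} vanish outside $[-1,0]$. The bounds above and \eqref{eq:G} give $\mathcal E^2\le C(\norm{z(0)}^2+\norm a^2/\ell)$.

Apply Lemma~\ref{lem:apriori}. The same argument works from any starting time $t\ge0$, so for some $C_2\ge1$,
\begin{equation}\label{eq:tail}
\Phi(t):=\int_t^\infty\bigl(\norm z^2+\norm{\dot z}^2\bigr)ds\le C_2\Bigl(\frac{\norm{z(t)}^2}\ell+\ell\norm{\dot z(t)}^2\Bigr)\qquad(0<\ell\le1).
\end{equation}
To remove $\dot z$ from the right side, take $0<t\le1$ and $\ell=t/(2C_2)$. Using $\norm{\dot z}^2\le-\Phi'$ and \eqref{eq:short}, we get
\[
\Phi(t)\le\frac{2C_2^2C_0^2\norm{z(0)}^2}t-\frac t2\Phi'(t),
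\qquad\text{that is,}\qquad
(t^2\Phi)'\le4C_2^2C_0^2\norm{z(0)}^2 .
\]
Since $\Phi(0)<\infty$, integration gives $\Phi(1)\le4C_2^2C_0^2\norm{z(0)}^2$. Together with \eqref{eq:short} on $[0,1]$, this proves \eqref{eq:L2}.

\emph{Step 3: proof of \eqref{eq:L2} when $n=2$ and $\Gamma$ contains the line.}
For $t\ge0$, \eqref{eq:loop} and \eqref{eq:G} give
\[
b\norm q^2\le-q^\top\xi^{(3)}+\norm q\bigl(L_1\norm{\dot\xi}+L_2\norm{\ddot\xi}\bigr).
\]
The integral of each term over $t<0$ is at most $C\norm{z(0)}^2$ in modulus. Integration by parts gives $-\int_\R q^\top\xi^{(3)}dt=k_p\norm{\ddot\xi}_2^2$. For the measure $d\mu=2\norm{\hat\xi(\omega)}^2d\omega$ we have $Q_\mu=\norm q_2^2$, $\mu_2=\norm{\dot\xi}_2^2$ and $\mu_4=\norm{\ddot\xi}_2^2$. Hence
\[
bQ_\mu\le(X_\mu+R_\mu)Q_\mu+C\norm{z(0)}^2 .
\]
Lemma~\ref{lem:margin}b) gives $Q_\mu\le C\norm{z(0)}^2$, and \eqref{eq:chi} then gives \eqref{eq:L2}.

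\emph{Step 4: uniform exponential decay.}
We use Datko's argument \cite{Datko}. For a solution in $\mathcal B$, put $S(t)=\int_t^\infty\norm z^2ds$. By \eqref{eq:L2} and time invariance, $S\le-C_1S'$. So $S(t)\le C_1e^{-t/C_1}\norm{z(0)}^2$. For $t\ge1$, \eqref{eq:short} gives
\[
\norm{z(t)}^2\le C_0^2S(t-1)\le C_0^2C_1e^{-(t-1)/C_1}\norm{z(0)}^2 .
\]
With \eqref{eq:short} for $t\le1$, this proves \eqref{eq:ues} on $\mathcal B$, with constants of the required kind.

By continuous dependence on the initial state, \eqref{eq:ues} also holds on the closure of $\mathcal B$. Solutions starting there converge to zero, so $\mathcal B$ is closed. Being also open and nonempty, $\mathcal B$ is the whole state space.
\end{proof}

\subsection{Strict improvement and explicit regions}\label{sec:proofexplicit}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
If $\Gamma$ contains the line, Lemma~\ref{lem:margin}b) gives $X+R<b$ for every gain in $\Omega(\Gamma)$. So $\Omega(\Gamma)=\Omega(H_b)$.

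Otherwise, consider $(k_p,k_i,k_d)=(b\tau^2,\tau,\tau)$. It violates the second inequality in \eqref{eq:oldbounds}, so it is not in $\Omega(H_b)$. Put $\epsilon=2(L_1+L_2)/\tau$, and take $\tau$ so large that $b\tau\ge2$ and $\epsilon\le b/2$. Then $bk_pk_d>k_i$ and
\[
\chi=\tau^2\bigl(\omega^4+(b^2\tau^2-2)\omega^2+1\bigr),\qquad X<b,\qquad R\le\epsilon/2 .
\]
Where $X\le b-\epsilon$, we have $\delta\ge\epsilon/2$. Where $X>b-\epsilon$, we have
\[
\epsilon\omega^2>(b-\epsilon)(b^2\tau^2-2)\ge b^3\tau^2/4 .
\]
At these frequencies $\omega^2\ge2$, and
\[
Y=X\,\frac{\omega^2-1}{b\tau\omega}\ge\frac\omega{4\tau}\ge\frac{b^{3/2}}{8\sqrt\epsilon}.
\]
So \eqref{eq:grow} gives $\delta\ge\gamma\bigl(b^{3/2}/(8\sqrt\epsilon)-\beta_0\bigr)-3\epsilon/2$, which is positive for large $\tau$. Hence the gain lies in $\Omega(\Gamma)$ for all large $\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strip}]
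Let $\Gamma_0$ be the segment joining $b\pm\ii\nu$, and let $\Gamma_1=H_b\cap\{|\Im\theta|\le\nu\}$. Then $\Gamma_0\subseteq\Gamma\subseteq\Gamma_1$, and \eqref{eq:strip} is the condition $\delta>0$ for $\Gamma_0$. It suffices to prove $\Omega(\Gamma_0)\subseteq\Omega(\Gamma_1)$.

Fix a gain in $\Omega(\Gamma_0)$ and $\omega>0$. If $X(\omega)\le b$, then $c(\omega)$ has the same distance from both sets. If $X(\omega)>b$, put $\varrho=b/X(\omega)\in(0,1)$. Let $\mu$ be a unit mass at $\omega$ plus a mass at $0$, the latter chosen so that $\chi(\omega)/Q_\mu=\varrho$. Then $c_\mu=b-\ii\varrho Y(\omega)$ and $R_\mu=\sqrt\varrho\,R(\omega)$. Lemma~\ref{lem:single}, applied to $\Gamma_0$, gives $\delta_\mu>0$. Therefore
\[
\varrho\bigl(|Y(\omega)|-\nu\bigr)\ge\varrho|Y(\omega)|-\nu>\sqrt\varrho\,R(\omega)\ge\varrho R(\omega).
\]
Hence $\dist(c(\omega),\Gamma_1)=|Y(\omega)|-\nu>R(\omega)$.
\end{proof}

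\section{Conclusion}

For time-invariant second-order non-affine systems with $m\ge2$ channels and norm-bounded state Jacobians, we found the exact region of scalar PID gains for every input-gain set $\Gamma$. The linear subclass is always a lossless test, because one frequency is at least as harmful as any mixture of frequencies. Among sets containing $[b,\infty)$, common quadratic certificates are lossless only for the half-plane. The same method gives the exact PI region when $\Gamma$ does not contain the line $\Re\theta=b$, and it settles the scalar PI case.

The reduction to one frequency uses scalar gains and norm bounds centered at zero for the state Jacobians. Matrix gains and general convex constraints on the state Jacobians are not covered here.

\begin{thebibliography}{99}

\bibitem{Zhao} C.~Zhao, Exact PID and PI gain regions for uncertain non-affine MIMO systems, arXiv:2609.11130, 2026.

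\bibitem{ZG17} C.~Zhao and L.~Guo, PID controller design for second order nonlinear uncertain systems, \emph{Sci. China Inf. Sci.} 60 (2017), 022201.

\bibitem{ZG22} C.~Zhao and L.~Guo, Towards a theoretical foundation of PID control for uncertain nonlinear systems, \emph{Automatica} 142 (2022), 110360.

\bibitem{XZ} T.~Xiang and C.~Zhao, Necessary and sufficient PID gain regions for global stabilization of uncertain second-order MIMO nonlinear systems, arXiv:2512.02452, 2025.

\bibitem{ZZG} C.~Zhao, J.~Zhu and L.~Guo, Necessary and sufficient criteria for global PID regulation of nonlinear uncertain systems, arXiv:2610.32703, 2026.

\bibitem{CN} Y.-S.~Cho and K.~S.~Narendra, An off-axis circle criterion for the stability of feedback systems with a monotonic nonlinearity, \emph{IEEE Trans. Automat. Control} 13 (1968), 413--416.

\bibitem{ZF} G.~Zames and P.~L.~Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, \emph{SIAM J. Control} 6 (1968), 89--108.

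\bibitem{SK} M.~G.~Safonov and V.~V.~Kulkarni, Zames--Falb multipliers for MIMO nonlinearities, \emph{Int. J. Robust Nonlinear Control} 10 (2000), 1025--1038.

\bibitem{Chen} C.~Chen, D.~Zhao, W.~Chen, S.~Z.~Khong and L.~Qiu, Phase of nonlinear systems, arXiv:2012.00692, 2020.

\bibitem{CS} L.~Caffarelli and L.~Silvestre, An extension problem related to the fractional Laplacian, \emph{Comm. Partial Differential Equations} 32 (2007), 1245--1260.

\bibitem{Bar} N.~E.~Barabanov, On the Kalman problem, \emph{Siberian Math. J.} 29 (1988), 333--341.

\bibitem{CG} M.~Chilali and P.~Gahinet, $H_\infty$ design with pole placement constraints: an LMI approach, \emph{IEEE Trans. Automat. Control} 41 (1996), 358--367.

\bibitem{Minty} G.~J.~Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{Datko} R.~Datko, Uniform asymptotic stability of evolutionary processes in a Banach space, \emph{SIAM J. Math. Anal.} 3 (1972), 428--445.

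\end{thebibliography}

\end{document}
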